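\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\Breg}{\mathfrak{D}}
\newcommand{\Dq}[1]{\textup{(D3$_{#1}$)}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Necessary and Sufficient Conditions for Smoothness in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Minami, and Fukumizu gave three conditions on a convex GAN loss that are intended to make it a smooth function of the generator's parameters. We turn their result into a characterization. Their first two conditions are necessary. The third can be replaced by a strictly weaker one, with the same formula for the smoothness constant, and the weaker condition is necessary too. Equivalently, the smooth losses are exactly the losses of GANs with a certain first-order gradient penalty. The gain is exponential in the data dimension $d$: approximating the Wasserstein loss within $\eps$ costs a constant of order $\eps^{-(d+1)}$ under the old condition, and at most $1/\eps$ under the new one. We also prove that the ordinary zero-centered gradient penalty, combined with instance noise, gives smoothness with dimension-free constants. This yields global stationarity bounds that do not need an optimal discriminator.
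\end{abstract}

\section{Introduction: which GAN losses are smooth?}

A generative adversarial network (GAN) \cite{goodfellow} fits a distribution $\mu_\theta$ to data by playing against a discriminator. Once the discriminator is maximized out, training becomes gradient descent on
\[
  F(\theta):=J(\mu_\theta),
\]
where $J$ is a convex function of a probability measure. If $F$ is $L$-smooth and bounded below, the step size $1/L$ drives $\nabla F$ to zero \cite{bertsekas}. Chu, Minami, and Fukumizu \cite{cmf} built a theory of GAN stability on this fact. Their main theorem gives $L=\alpha B+A^2(\beta_1+\beta_2)$, where $A$ and $B$ measure the regularity of the generator, provided that the optimal discriminators $\Phi_\mu$ satisfy
\begin{itemize}[leftmargin=4em]
  \item[\bf(D1)] $|\Phi_\mu(x)-\Phi_\mu(y)|\le\alpha|x-y|$,
  \item[\bf(D2)] $|\nabla\Phi_\mu(x)-\nabla\Phi_\mu(y)|\le\beta_1|x-y|$,
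  \item[\bf(D3)] $|\nabla\Phi_\mu(x)-\nabla\Phi_\nu(x)|\le\beta_2W_1(\mu,\nu)$.
\end{itemize}
The first two conditions can be built into a network. To obtain the third, \cite{cmf} penalize a Gaussian kernel norm, which involves derivatives of all orders. Truncating it gives a gradient penalty but forfeits the guarantee. This leaves two questions:
\begin{enumerate}[label=Q\arabic*.]
  \item Which of these conditions does smoothness actually require?
  \item Can a penalty on first derivatives guarantee smoothness, with constants that do not grow with the dimension?
\end{enumerate}
We answer both, with the following results.
\begin{enumerate}
  \item We characterize the convex losses that are smooth for every regular generator, both through their optimal discriminators and as gradient-penalized games (Theorem~\ref{thm:main}). We also correct a generator hypothesis of \cite{cmf}, under which their theorem is false as stated (Proposition~\ref{prop:moment}).
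  \item We prove that a zero-centered gradient penalty and instance noise together enforce smoothness, and that neither does so alone (Theorem~\ref{thm:noise}, Proposition~\ref{prop:both}).
  \item We find the exact worst-case cost of smoothing a Lipschitz loss, and show that insisting on (D3) makes it exponentially larger (Theorem~\ref{thm:price}).
  \item We derive stationarity bounds for stochastic gradients with inexact discriminators, and for alternating updates (Theorem~\ref{thm:train}).
\end{enumerate}

\subsection{Related work}

\paragraph{Stability of GANs}
The closest work is \cite{cmf}, whose framework we use. Sanjabi et al.\ \cite{sanjabi} proved smoothness, and stationarity with inexact discriminators, for regularized optimal transport losses. Both papers give sufficient conditions only. Instance noise comes from \cite{sonderby,arjovsky}, and zero-centered penalties from \cite{roth,mescheder}. The convergence theorems for penalized GANs in \cite{nagarajan,mescheder,huang} are local, near an equilibrium. Our bounds hold from any initialization, but they concern stationarity and not convergence to the data.

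\paragraph{Calculus on spaces of measures}
We use Lions' lift of a function of measures to a function of random variables \cite{carmona,bertucci}. Passing smoothness to the lift is a familiar step (see, e.g., \cite{tang}), and sufficiency is the easy part of Theorem~\ref{thm:main}. In the other direction, \cite[Proposition 5.36]{carmona} shows that the derivative of a smooth lift agrees $\mu$-almost everywhere with a Lipschitz vector field. We need more: a smooth function on all of $\R^d$ that supports $J$ against every competing measure, even where $J$ has no linear derivative.

Smoothing by quadratic sup- and inf-convolution is due to Lasry and Lions \cite{lasry}, and has been applied to measures in \cite{bl,urrea}. Inf-convolutions of divergences with transport costs are used in generative modeling in \cite{gu,baptista}. Thus the existence of dimension-free smooth approximations is known. Our additions are the converse representation, the form of a convex game with the optimal constant, and the separation from (D3).

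\subsection{Notation}
We write $|\cdot|$ for Euclidean and operator norms, $\mcP_2$ for the probability measures on $\R^d$ with finite second moment, and $W_q$ for the $q$-Wasserstein distance. A function on a Hilbert space is $\beta$-smooth if its gradient is $\beta$-Lipschitz, and smooth if this holds for some finite $\beta$. We set
\[
  \Delta_vg(x):=g(x+v)+g(x-v)-2g(x),
\]
and call a continuous $g$ $\rho$-semiconvex if always $\Delta_vg(x)\ge-\rho|v|^2$. A \emph{loss} is a function $J:\mcP_2\to\R$ that is convex under mixtures. Its conjugate is $J^\star(\varphi):=\sup_{\nu\in\mcP_2}\int\varphi\,d\nu-J(\nu)$.

\section{Characterizing smooth GAN losses}\label{sec:main}

We begin with the two objects that the theorem relates.

\begin{definition}[Optimal discriminator]
A continuous function $\Phi_\mu$ of at most quadratic growth is an \textbf{optimal discriminator} at $\mu$ if $J(\mu)=\int\Phi_\mu\,d\mu-J^\star(\Phi_\mu)$. Equivalently, the Bregman divergence
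\[
  \Breg_J(\nu,\mu):=J(\nu)-J(\mu)-\int\Phi_\mu\,d(\nu-\mu)
\]
is nonnegative for all $\nu$.
\end{definition}
Optimal discriminators need not be unique. A loss satisfies a list of conditions if a single selection $\mu\mapsto\Phi_\mu$ satisfies all of them.

\begin{definition}[Regular family]
Let $\omega$ be a probability measure on a space $Z$. For $\theta\in\R^p$ let $f_\theta:Z\to\R^d$ be square integrable, with $\theta\mapsto f_\theta(z)$ of class $C^1$ for every $z$ and Jacobian $Df_\theta(z)$. The family $\mu_\theta=f_{\theta\#}\omega$ is \textbf{regular} if, for some finite $A$ and $B$,
\begin{itemize}[leftmargin=4em]
  \item[\bf(G1)] $(\E_\omega|f_\theta-f_{\theta'}|^2)^{1/2}\le A|\theta-\theta'|$,
  \item[\bf(G2)] $\E_\omega|Df_\theta-Df_{\theta'}|\le B|\theta-\theta'|$.
\end{itemize}
A loss is \textbf{$(\alpha,\beta)$-smooth} if $F$ is $(\alpha B+\beta A^2)$-smooth for every regular family.
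\end{definition}

In \cite{cmf}, (G1) is stated with a first moment. The second moment cannot be dispensed with.

\begin{proposition}\label{prop:moment}
On the sample space $[-1,1]$ there are a loss satisfying \textup{(D1)--(D3)}, and a family satisfying \textup{(G2)} and $\E_\omega|f_\theta-f_{\theta'}|\le3|\theta-\theta'|$, for which $F$ is not $L$-smooth for any $L$.
\end{proposition}

The particle generator used in \cite{cmf} satisfies our (G1) with the constant given there, so it is unaffected. Our replacement for (D3) is the case $q=2$ of the following condition:
\begin{itemize}[leftmargin=4em]
  \item[\bf(D3$_q$)] $\Breg_J(\nu,\mu)\le\frac{\beta_2}{2}W_q(\mu,\nu)^2$ for all $\mu,\nu$.
\end{itemize}

\begin{proposition}\label{prop:weaker}
\textup{(D3)} implies \Dq{1}, which implies \Dq{2}, with the same $\beta_2$. There is a loss that satisfies \textup{(D1)}, \textup{(D2)}, and \Dq{2}, but fails \Dq{q} for every $q\in[1,2)$ and every finite $\beta_2$.
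\end{proposition}

If $\varphi$ is $\rho$-smooth and $t\rho<1$, let $y_t^\varphi(x)$ be the unique solution of $y=x-t\nabla\varphi(y)$. This is the sample $x$ after an implicit gradient step on the discriminator. We can now state the main result.

\begin{theorem}[Characterization of smooth losses]\label{thm:main}
For a loss $J$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item For every regular family, $\theta\mapsto J(\mu_\theta)$ is smooth, with a constant that may depend arbitrarily on the family.
  \item $J$ satisfies \textup{(D1)}, \textup{(D2)}, and \Dq{2} for some finite $\alpha,\beta_1,\beta_2$.
  \item There are $\lambda>0$, $0\le\rho<1/\lambda$, a convex set $\mcC$ of uniformly Lipschitz, $\rho$-smooth functions, and a convex $\Lambda:\mcC\to\R$ such that
  \begin{equation}\label{eq:rep}
    J(\mu)=\sup_{\varphi\in\mcC}\ \E_{x\sim\mu,\ t\sim\mathrm{Unif}[0,\lambda]}
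    \Big[\varphi(x)-\frac\lambda2\big|\nabla\varphi(y_t^\varphi(x))\big|^2\Big]-\Lambda(\varphi).
  \end{equation}
\end{enumerate}
Under \textup{(b)}, one may take $L=\alpha B+A^2(\beta_1+\beta_2)$ in \textup{(a)}. Conversely, if $J$ is $(\alpha,\beta)$-smooth, then \textup{(b)} holds with the same $\alpha$, with $\beta_1=\beta$ and $\beta_2=2\beta$, and \textup{(c)} holds for every $\lambda>0$ with $\lambda\beta<1/2$.
\end{theorem}

The proofs of (b)$\Rightarrow$(a) and of (D3)$\Rightarrow$\Dq{2} apply unchanged on any convex sample space in $\R^d$, where they recover the corrected theorem of \cite{cmf}. The implication (a)$\Rightarrow$(b) says that the hypotheses on the loss cannot be weakened further. Moreover, passing through (b) loses nothing in the coefficient of $B$, and at most a factor $3$ in the coefficient of $A^2$. Finally, (c) says that Lipschitz constraints, smooth discriminators, and a first-order penalty produce \emph{all} smooth losses. Here $\Lambda$ is the part of the game that does not involve the generator, such as the term evaluated on the data.

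\section{Enforcing smoothness with gradient penalties}\label{sec:enforce}

Condition \Dq{2} refers to maximizers, which are rarely known. The next criterion only needs a pointwise inequality for the payoff $u_\varphi(x)$ that a discriminator $\varphi$ earns on a generated sample $x$.

\begin{proposition}[Midpoint criterion]\label{prop:mid}
Let $\mcC$ be a nonempty convex set and $\Lambda:\mcC\to\R$ convex. Suppose that each $u_\varphi:\R^d\to\R$ is $a$-Lipschitz and $b$-semiconvex, and that
\begin{equation}\label{eq:mid}
  u_\varphi(x+v)+u_\psi(x-v)-2u_{(\varphi+\psi)/2}(x)\le b|v|^2
  \qquad(\varphi,\psi\in\mcC,\ x,v\in\R^d).
\end{equation}
If $J(\mu):=\sup_{\varphi\in\mcC}\int u_\varphi\,d\mu-\Lambda(\varphi)$ is finite for one $\mu\in\mcP_2$, then $J$ is an $(a,b)$-smooth loss.
\end{proposition}

\subsection{From the midpoint criterion to instance noise}

The penalty in \eqref{eq:rep} is evaluated at an implicitly defined point. If the samples are perturbed by Gaussian noise, it can be evaluated at the samples themselves. The discriminators then need not even be smooth.

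\begin{theorem}[Smoothness from an explicit penalty]\label{thm:noise}
Let $\mcC$ be a nonempty convex set of $\alpha$-Lipschitz functions, let $\Lambda:\mcC\to\R$ be convex, and let $\lambda,\sigma>0$. Suppose that
\begin{equation}\label{eq:noise}
  J(\mu):=\sup_{\varphi\in\mcC}\ \E_{x\sim\mu,\ \xi\sim N(0,I)}
  \Big[\varphi(x+\sigma\xi)-\frac\lambda2|\nabla\varphi(x+\sigma\xi)|^2\Big]-\Lambda(\varphi)
\end{equation}
is finite for one $\mu\in\mcP_2$, and put $\kappa=\lambda\alpha/\sigma$. Then for every regular family, $F$ is $L$-smooth with
\[
  L=\Big(1+\frac\kappa4\Big)\alpha B+\frac{3(1+\kappa)^2}{\lambda}A^2 .
\]
In particular, $\sigma\ge\lambda\alpha$ gives $L\le\frac54\alpha B+12A^2/\lambda$ in every dimension.
\end{theorem}

Any base loss $J_0:\mcP_2\to\R\cup\{\infty\}$ that is bounded below and finite at some $\nu$ can be regularized in this way. Take $\Lambda=J_0^\star$, and let $\mcC$ consist of the $\alpha$-Lipschitz functions at which it is finite. Then $0\in\mcC$ and $J(\nu)\le J_0(\nu)+\alpha\sigma\sqrt d$. This covers the minimax, non-saturating, and Wasserstein losses. A gradient penalty on the data is convex in $\varphi$, so it may be added to $\Lambda$.

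The noise need not bias the solution. For a data distribution $\mu_0\in\mcP_2$, take all $\alpha$-Lipschitz functions and $\Lambda(\varphi)=\E_{y\sim\mu_0,\xi}\,\varphi(y+\sigma\xi)$. Then $J(\mu_0)=0$. If $\mu\ne\mu_0$, their Gaussian convolutions differ, and a small multiple of a Lipschitz function separating them shows that $J(\mu)>0$.

Both ingredients of \eqref{eq:noise} are needed.

\begin{proposition}\label{prop:both}
If $\lambda=0$ or $\sigma=0$, then $\theta\mapsto J(\delta_\theta)$ can fail to be differentiable, even when $\mcC$ is a segment of uniformly Lipschitz and uniformly smooth functions.
\end{proposition}

\section{The price of smoothness}\label{sec:price}

A constant loss is smooth and useless, so conditions should be compared at equal fidelity to a target loss. We ask how large the constants must be for a loss that stays within $\eps$ of the target.

\begin{theorem}[Optimal smoothing]\label{thm:price}\leavevmode
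\begin{enumerate}[label=\textup{(\alph*)}]
  \item Let $\alpha,\eps>0$. Every loss satisfying \textup{(D1)} is uniformly within $\eps$ of an $(\alpha,\alpha^2/(2\eps))$-smooth loss. For some such loss, the constant $\alpha^2/(2\eps)$ cannot be lowered.
  \item Let $\mu_0$ be uniform on $[0,1]^d$, let $q\in[1,2]$, and let $0<\eps\le\sqrt d/54$. Suppose that a convex function $\tilde J$ of probability measures on $[0,1]^d$ is uniformly within $\eps$ of $W_1(\cdot,\mu_0)$ and satisfies \Dq{q}. Then
  \[
    \beta_2\ge\frac1{27\sqrt d}\Big\lfloor\frac{\sqrt d}{54\eps}\Big\rfloor^{1+d(2/q-1)} .
  \]
  \item For $\eps\le1$, there is such an approximation on $[0,1]^d$ that satisfies \textup{(D3)} with $\beta_2=C_d\,\eps^{-(d+1)}$, where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

For the Wasserstein loss in (b), the best constant in (D3) therefore has exact order $\eps^{-(d+1)}$. By (a) and Theorem~\ref{thm:main}, \Dq{2} can be met with $\beta_2=1/\eps$. Take for example $d=3072$, the dimension of CIFAR-10, and $\eps=\sqrt d/108$, about one percent of the diameter of the cube. Then (D3) forces $\beta_2>2^{3000}$, whatever regularizer is used, while \Dq{2} can be met with $\beta_2<2$. Part (b) also shows that every exponent $q<2$ suffers exponential growth in $d$.

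\section{Training with inexact discriminators}\label{sec:train}

Consider a game as in Proposition~\ref{prop:mid}, for instance \eqref{eq:rep} or \eqref{eq:noise}, and a regular family. Put $L=aB+bA^2$ and
\[
  \mcJ(\theta,\varphi):=\int u_\varphi\,d\mu_\theta-\Lambda(\varphi).
\]
Assume that $L>0$ and that $D:=F(\theta_0)-\inf F$ is finite. For iterates $(\theta_k,\varphi_k)$, let $r_k:=F(\theta_k)-\mcJ(\theta_k,\varphi_k)\ge0$ be the suboptimality of the discriminator.

\begin{theorem}[Stationarity without an optimal discriminator]\label{thm:train}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
  \item Let $\theta_{k+1}=\theta_k-\gamma g_k$ with $0<\gamma\le1/L$. Suppose that, given the past and $\varphi_k\in\mcC$, the vector $g_k$ has mean $\nabla_\theta\mcJ(\theta_k,\varphi_k)$ and variance at most $s^2$. Then
  \[
    \frac1K\sum_{k<K}\E|\nabla F(\theta_k)|^2\le\frac{2D}{\gamma K}+\gamma Ls^2+\frac{4L}K\sum_{k<K}\E r_k .
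  \]
  \item Let $\mcC=\{\varphi_w:w\in\mathcal W\}$, where $\mathcal W$ is a compact convex Euclidean set of diameter $R$. Suppose that $w\mapsto\mcJ(\theta,\varphi_w)$ is concave and $\ell$-smooth for every $\theta$. For $0<\gamma\le1/(5L)$, the alternating updates
  \[
    \theta_{k+1}=\theta_k-\gamma\nabla_\theta\mcJ(\theta_k,\varphi_{w_k}),\qquad
    w_{k+1}=\operatorname{proj}_{\mathcal W}\big(w_k+\ell^{-1}\nabla_w\mcJ(\theta_{k+1},\varphi_{w_k})\big)
  \]
  satisfy
  \[
    \frac1K\sum_{k<K}|\nabla F(\theta_k)|^2\le\frac{2(D+r_0)}{\gamma K}+20\gamma L^2\ell R^2 .
  \]
\end{enumerate}
\end{theorem}

In (a), the $\varphi_k$ may be neural networks trained by any method, as long as they lie in $\mcC$. Part (b) applies to \eqref{eq:noise} when $\varphi_w$ is a linear combination of fixed Lipschitz features and $\Lambda$ is linear. Choosing $\gamma$ of order $K^{-1/2}$ gives an iterate with $|\nabla F|\le\eps$ within $O(\eps^{-4})$ steps, with no strong concavity in $w$. For comparison, the bound of \cite{lin} for descent--ascent on general nonconvex--concave games is $O(\eps^{-6})$, for the gradient of a Moreau envelope. Modified or nested algorithms are faster than that \cite{zhang,thek}; in (b) the gain comes from the loss alone.

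\section{Future work}

\paragraph{Other penalties}
In our results the generator differentiates the whole payoff, including the penalty. Implementations often omit that term, or evaluate the penalty between real and generated samples. We have not analyzed these variants, and we report no experiments.

\paragraph{Restricted generators}
The necessity part of Theorem~\ref{thm:main} concerns losses on all of $\mcP_2$, tested against all regular families. A particular architecture may need less. Conversely, deep generators typically satisfy (G1) and (G2) only on bounded sets of parameters.

\appendix

\section{Second differences and inf-convolution}

The two lemmas in this appendix are classical (cf.\ \cite{lasry}). We include proofs to fix the constants.

\begin{lemma}\label{lem:second}
A continuous function $g$ on a Hilbert space is $\beta$-smooth if and only if $|\Delta_vg(x)|\le\beta|v|^2$ for all $x,v$.
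\end{lemma}
\begin{proof}
Necessity follows from Taylor's formula. For sufficiency we may assume $\beta>0$. The functions $h=g+\frac\beta2|\cdot|^2$ and $\beta|\cdot|^2-h$ are continuous and midpoint convex, hence convex. By \cite[Theorem 18.15]{bc}, if $h$ is continuous and convex and $\frac c2|\cdot|^2-h$ is convex, then $h$ is Fr\'echet differentiable and
\[
  |\nabla h(x)-\nabla h(y)|^2\le c\langle\nabla h(x)-\nabla h(y),x-y\rangle .
\]
With $c=2\beta$, this rearranges to $|\nabla g(x)-\nabla g(y)|^2\le\beta^2|x-y|^2$.
\end{proof}

For Lipschitz $\varphi:\R^d\to\R$, define
\[
  Q_\lambda\varphi(x):=\min_y\ \varphi(y)+\frac{|x-y|^2}{2\lambda},\qquad P_\lambda\varphi:=-Q_\lambda(-\varphi).
\]

\begin{lemma}\label{lem:hopf}
Let $\varphi,\psi$ be $\alpha$-Lipschitz, and let $0\le\rho<1/\lambda$.
\begin{enumerate}[label=\textup{(\roman*)}]
  \item $Q_\lambda\varphi$ is $\alpha$-Lipschitz, $0\le\varphi-Q_\lambda\varphi\le\lambda\alpha^2/2$, and $Q_\lambda P_t\varphi\ge\varphi$ for $t\ge\lambda$.
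  \item The payoff $u_\varphi=Q_\lambda\varphi$ satisfies \eqref{eq:mid} with $b=1/\lambda$.
  \item If $\varphi$ is $\rho$-semiconvex, then $Q_\lambda\varphi$ is $\rho/(1-\lambda\rho)$-semiconvex.
  \item If $\varphi$ is $\rho$-smooth, then $Q_\lambda\varphi(x)=\varphi(x)-\frac12\int_0^\lambda|\nabla\varphi(y_t^\varphi(x))|^2\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first two claims follow from $Q_\lambda\varphi(x)=\min_h\varphi(x+h)+|h|^2/(2\lambda)$. The third follows from $P_t\varphi(y)\ge\varphi(x)-|x-y|^2/(2t)$.

(ii) Use the minimizer for $Q_\lambda(\frac{\varphi+\psi}2)(x)$ as a competitor in both $Q_\lambda\varphi(x+v)$ and $Q_\lambda\psi(x-v)$, and apply the parallelogram law.

(iii) Write the minimizers at $x\pm v$ as $m\pm w$. Then
\[
  Q_\lambda\varphi(x+v)+Q_\lambda\varphi(x-v)\ge2\varphi(m)+\frac{|x-m|^2}\lambda+\frac{|v-w|^2}\lambda-\rho|w|^2 .
\]
The first two terms on the right sum to at least $2Q_\lambda\varphi(x)$. The minimum of the last two over $w$ is $-\rho|v|^2/(1-\lambda\rho)$.

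(iv) For $0<t\le\lambda$ the problem defining $Q_t\varphi(x)$ is strongly convex. Its minimizer is $y_t=y_t^\varphi(x)$, which is continuous in $t$. The envelope theorem gives $\partial_tQ_t\varphi(x)=-|x-y_t|^2/(2t^2)=-\frac12|\nabla\varphi(y_t)|^2$. Integrate, using $Q_t\varphi\to\varphi$ as $t\downarrow0$.
\end{proof}

\section{Optimal discriminators and the lifted loss}\label{app:lift}

\begin{lemma}\label{lem:fixed}
Let $\psi$ be $\alpha$-Lipschitz and $\beta_1$-smooth. For a regular family, $G(\theta)=\E\psi(f_\theta)$ is $(\alpha B+\beta_1A^2)$-smooth, and $\nabla G(\theta)=\E[Df_\theta^\top\nabla\psi(f_\theta)]$.
\end{lemma}
\begin{proof}
Let $e\in\R^p$ be a unit vector. By (G1) and Fatou's lemma, $\E|Df_\theta e|^2\le A^2$. Put $U_\theta=\nabla\psi(f_\theta)$ and $g(\theta)=\E[Df_\theta^\top U_\theta]$. Since $|U_{\theta'}|\le\alpha$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chain}
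  |\langle g(\theta)-g(\theta'),e\rangle|\le A\,(\E|U_\theta-U_{\theta'}|^2)^{1/2}+\alpha\,\E|Df_\theta-Df_{\theta'}| .
\end{equation}
The right side is at most $(\beta_1A^2+\alpha B)|\theta-\theta'|$. By Fubini's theorem, $G(\theta+h)-G(\theta)=\int_0^1\langle g(\theta+th),h\rangle\,dt$, so $\nabla G=g$.
\end{proof}

\begin{lemma}\label{lem:suff}
If $J$ satisfies \textup{(D1)}, \textup{(D2)}, and \Dq{2}, then it is $(\alpha,\beta_1+\beta_2)$-smooth, and $\nabla F(\theta)=\E[Df_\theta^\top\nabla\Phi_{\mu_\theta}(f_\theta)]$.
\end{lemma}
\begin{proof}
Fix $\theta$, and let $G$ be as in Lemma~\ref{lem:fixed} with $\psi=\Phi_{\mu_\theta}$. The pair $(f_\theta,f_{\theta+h})$ is a coupling, so $W_2(\mu_\theta,\mu_{\theta+h})\le A|h|$. Therefore
\[
  0\le[F(\theta+h)-F(\theta)]-[G(\theta+h)-G(\theta)]=\Breg_J(\mu_{\theta+h},\mu_\theta)\le\tfrac12\beta_2A^2|h|^2 .
\]
Hence $F$ is differentiable at $\theta$, with $\nabla F(\theta)=\nabla G(\theta)$. Adding the inequalities for $h$ and $-h$ gives $|\Delta_hF(\theta)|\le(\alpha B+\beta_1A^2+\beta_2A^2)|h|^2$. Since $\theta$ was arbitrary, Lemma~\ref{lem:second} applies.
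\end{proof}

Let $H=L^2([0,1];\R^d)$, with norm $\|\cdot\|$, and put $\|X\|_1=\E|X|\le\|X\|$. The \emph{lift} of $J$ is $\hat J(X):=J(\operatorname{law}X)$. Every coupling of two measures in $\mcP_2$ is the law of a pair of elements of $H$. We will work with the property
\begin{equation}\label{eq:L}
  \hat J\text{ is $\beta$-smooth on $H$,}\qquad|\hat J(X)-\hat J(Y)|\le\alpha\|X-Y\|_1\quad(X,Y\in H).
\end{equation}
Its second half implies that $J$ is $\alpha$-Lipschitz for $W_1$.

\begin{lemma}\label{lem:tolift}
If $J$ is $(\alpha,\beta)$-smooth, then \eqref{eq:L} holds. If $J$ satisfies Theorem~\ref{thm:main}\textup{(a)}, then \eqref{eq:L} holds with some finite constants.
\end{lemma}
\begin{proof}
Consider paths $c(t)=X+s(t)V$, where $X,V\in H$ and $s:\R\to\R$ has a Lipschitz derivative. Each is a regular family with $p=1$ and $Z=[0,1]$, and with constants
\[
  A=\sup|s'|\,\|V\|,\qquad B=\operatorname{Lip}(s')\,\|V\|_1 .
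\]
Call it a \emph{unit path} if $A,B\le1$ and $s'$ has compact support.

\emph{A uniform constant.} Assume (a). We claim that, for some finite $M$, $\hat J\circ c$ is $M$-smooth for every unit path $c$. If not, choose unit paths $c_n$ and compact intervals $I_n$ on which $(\hat J\circ c_n)'$ is not $n$-Lipschitz. Enlarge $I_n$ so that it has length at least $1$ and $c_n$ is at rest outside it. The final point of $c_n$ can be joined to the initial point of $c_{n+1}$ by a sufficiently slow unit path. Run all these pieces in succession on $[0,\infty)$, and stay at rest for $t<0$. The velocities vanish at the junctions, so the resulting family is $C^1$ for each $z$. By the triangle inequality it satisfies (G1) and (G2) with $A=B=1$. Its objective is not smooth, which contradicts (a).

\emph{Second differences.} Let $\|V\|=1$. Under (a), take unit paths with $s(t)=t$ on arbitrarily long intervals. This shows that $t\mapsto\hat J(X+tV)$ is $M$-smooth. If $J$ is $(\alpha,\beta)$-smooth, take $s(t)=t$ on all of $\R$, which shows that it is $\beta$-smooth.

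\emph{The Lipschitz bound.} Let $\|V\|_1=1$ and $g(r)=\hat J(X+rV)$. By the previous step, $g$ is $C^1$. Given $\eta\in(0,1]$, choose $s$ with $s(t)=t^2/2$ near $0$ and with $s'$ compactly supported, $1$-Lipschitz, and bounded by $\eta/\|V\|$. This is a unit path with $A\le\eta$ and $B=1$. Near $0$, its objective has derivative $t\,g'(t^2/2)$. Under (a), it follows that $|g'(0)|\le M$. If $J$ is $(\alpha,\beta)$-smooth, then $|g'(0)|\le\alpha+\beta\eta^2$, and we let $\eta\downarrow0$. Since $X$ is arbitrary, the same bounds hold for every $g'(r)$.

Integrating gives the second half of \eqref{eq:L}, with constant $M$ or $\alpha$ respectively. In particular $\hat J$ is continuous, and Lemma~\ref{lem:second} gives the first half.
\end{proof}

The next lemma is the main step toward necessity. The natural candidate for $\Phi_\mu(x)$ is the derivative of $J$ toward $\delta_x$. It need not be an optimal discriminator, because directional derivatives of $J$ need not be linear in the direction. We therefore take it at nearby measures where linearity holds, and pass to a limit.

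\begin{lemma}\label{lem:fromlift}
Suppose that a loss $J$ satisfies \eqref{eq:L}. Then it satisfies \textup{(D1)}, \textup{(D2)}, and \Dq{2} with constants $\alpha,\beta,2\beta$, and $\nabla\hat J(X)=\nabla\Phi_\mu(X)$ whenever $X$ has law $\mu$. Moreover, $J$ is $(\alpha,\beta)$-smooth.
\end{lemma}
\begin{proof}
\emph{Directional derivatives.} For $t\in(0,1)$ put
\[
  \Psi_{\mu,t}(x):=\frac{J((1-t)\mu+t\delta_x)-J(\mu)}t .
\]
Let $X_x\in H$ equal $x$ on $[0,t]$, and equal a fixed variable with conditional law $\mu$ on $(t,1]$. Then $X_x$ has law $(1-t)\mu+t\delta_x$, and
\[
  \|X_x-X_y\|_1=t|x-y|,\qquad\|X_x-X_y\|^2=t|x-y|^2 .
\]
Since $x\mapsto X_x$ is affine, \eqref{eq:L} and Lemma~\ref{lem:second} show that $\Psi_{\mu,t}$ is $\alpha$-Lipschitz and $\beta$-smooth. By Lemma~\ref{lem:second}, these two properties pass to pointwise limits. Also $|\Psi_{\mu,t}(x)|\le\alpha W_1(\mu,\delta_x)$, and $\Psi_{\mu,t}$ is monotone in $t$ by convexity. So $\Psi_\mu:=\lim_{t\downarrow0}\Psi_{\mu,t}$ exists and obeys all the same bounds.

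\emph{Selection.} Let $S_1\subset S_2\subset\cdots$ be finite sets whose union is dense in $\R^d$. The union of the simplices $\mcP(S_n)$ is $W_1$-dense in $\mcP_2$. A finite convex function on a simplex is differentiable at almost every point of the relative interior. Given $\mu$, we may therefore choose such points $\mu_n$ for $J|_{\mcP(S_n)}$ with $W_1(\mu_n,\mu)\to0$. For $x\in S_n$, the number $\Psi_{\mu_n}(x)$ is the differential at $\mu_n$ applied to $\delta_x-\mu_n$. Linearity of the differential and convexity give
\[
  \int\Psi_{\mu_n}\,d\mu_n=0,\qquad J(\nu)\ge J(\mu_n)+\int\Psi_{\mu_n}\,d\nu\quad(\nu\in\mcP(S_n)).
\]
The numbers $\Psi_{\mu_n}(0)$ are bounded. By Arzel\`a--Ascoli, a subsequence of $\Psi_{\mu_n}$ converges pointwise to an $\alpha$-Lipschitz, $\beta$-smooth function, which we call $\Phi_\mu$. Since $|\int\Psi_{\mu_n}d\mu|\le\alpha W_1(\mu_n,\mu)$, dominated convergence gives $\int\Phi_\mu\,d\mu=0$. In the limit we get $J(\nu)\ge J(\mu)+\int\Phi_\mu\,d(\nu-\mu)$ for $\nu\in\bigcup_n\mcP(S_n)$. Both sides are $W_1$-continuous in $\nu$, so this holds on $\mcP_2$. Thus $\Phi_\mu$ is an optimal discriminator.

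\emph{The Bregman bound.} The function $Y\mapsto\hat J(Y)-\E\Phi_\mu(Y)$ is $2\beta$-smooth on $H$ and is minimized at every $X$ with law $\mu$. Its gradient vanishes there, so $\nabla\hat J(X)=\nabla\Phi_\mu(X)$. Taylor's inequality gives $\Breg_J(\operatorname{law}Y,\mu)\le\beta\|X-Y\|^2$. Minimizing over couplings gives \Dq{2} with $\beta_2=2\beta$.

\emph{The constant for generators.} For a regular family put $U_\theta=\nabla\Phi_{\mu_\theta}(f_\theta)$. By Lemma~\ref{lem:suff}, $\nabla F(\theta)=\E[Df_\theta^\top U_\theta]$. Choose $X,Y\in H$ with the joint law of $(f_\theta,f_{\theta'})$. Then
\[
  (\E|U_\theta-U_{\theta'}|^2)^{1/2}=\|\nabla\hat J(X)-\nabla\hat J(Y)\|\le\beta A|\theta-\theta'| .
\]
The estimate \eqref{eq:chain} now shows that $F$ is $(\alpha B+\beta A^2)$-smooth.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
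Let $J(\mu)=\frac12\int x^2d\mu$. Then $\Phi_\mu(x)=x^2/2$, and (D1)--(D3) hold on $[-1,1]$ with constants $1,1,0$. Choose an odd $C^\infty$ function $s$ with $0\le s'\le1$, with $s'=1$ on $[-\frac12,\frac12]$, and with $s'=0$ outside $(-1,1)$. Put
\[
  \omega(\{k\})=3\cdot4^{-k},\qquad f_\theta(k)=s(2^k\theta)\in[-1,1]\qquad(k\ge1).
\]
Then $\E|\partial_\theta f_\theta|\le3$. Also $\E|\partial_\theta^2f_\theta|=3\sum_k|s''(2^k\theta)|\le3\max|s''|$, because at most one term is nonzero. Integrating in $\theta$ gives the stated conditions on the family. However, $F\ge0=F(0)$, and
\[
  F(\theta)/\theta^2\ge\tfrac32\,\#\{k\ge1:2^k|\theta|\le\tfrac12\}\to\infty\qquad(\theta\to0).
\]
If $F$ were $L$-smooth, this ratio would be at most $L/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weaker}]
The first implication is from \cite{cmf}, and we recall the argument. Let $\nu_t=(1-t)\mu+t\nu$. The convex function $t\mapsto J(\nu_t)$ has the subgradient $\int\Phi_{\nu_t}d(\nu-\mu)$ at each $t\in[0,1]$. By (D3), $\Phi_{\nu_t}-\Phi_\mu$ is $\beta_2tW_1(\mu,\nu)$-Lipschitz. Hence
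\[
  \Breg_J(\nu,\mu)=\int_0^1\!\!\int(\Phi_{\nu_t}-\Phi_\mu)\,d(\nu-\mu)\,dt\le\frac{\beta_2}2W_1(\mu,\nu)^2 .
\]
The second implication follows from $W_1\le W_2$.

For the example, let $d=1$. Let $g(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-\frac12$ for $x\ge1$. It is convex and $1$-smooth, and $g'^2\le2g$. Put $\Gamma(x)=(g(x),g(-x))$ and $J(\mu)=|\int\Gamma\,d\mu|$. The lift is $1$-Lipschitz for $\|\cdot\|_1$. It is convex, because the Euclidean norm is convex and coordinatewise nondecreasing on the positive quadrant. Given $X,V\in H$, let $a=\E\Gamma(X)$ and $b=\E[\Gamma'(X)V]$. By Cauchy--Schwarz, $|b|^2\le2(a_1+a_2)\|V\|^2\le3|a|\|V\|^2$. Taylor's formula gives $|\E\Gamma(X\pm V)-(a\pm b)|\le\|V\|^2$. Hence
\[
  0\le\Delta_V\hat J(X)\le2\sqrt{|a|^2+|b|^2}-2|a|+2\|V\|^2\le5\|V\|^2 .
\]
By Lemmas~\ref{lem:second} and~\ref{lem:fromlift}, $J$ satisfies (D1), (D2), and \Dq{2}.

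On the other hand, $J((1-t)\delta_0+t\nu)=tJ(\nu)$. So for any selection, \Dq{q} would give $0\le t\,\Breg_J(\nu,\delta_0)\le\frac{\beta_2}2t^{2/q}W_q(\nu,\delta_0)^2$. If $q<2$, letting $t\downarrow0$ shows that $\Breg_J(\cdot,\delta_0)=0$, so $J$ is affine. This is false, since $J(\delta_{\pm1})=1/2$ and $J(\frac12\delta_1+\frac12\delta_{-1})=\sqrt2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:suff} gives (b)$\Rightarrow$(a), and Lemmas~\ref{lem:tolift} and~\ref{lem:fromlift} give (a)$\Rightarrow$(b), both with the stated constants. By Lemma~\ref{lem:hopf}(iv), formula \eqref{eq:rep} is the same as
\[
  J(\mu)=\sup_{\varphi\in\mcC}\int Q_\lambda\varphi\,d\mu-\Lambda(\varphi).
\]
So (c)$\Rightarrow$(a) follows from Lemma~\ref{lem:hopf}(i)--(iii) and Proposition~\ref{prop:mid}, with $b=\max\{1/\lambda,\rho/(1-\lambda\rho)\}$. The proof of that proposition, given below, uses only the preceding lemmas.

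By Lemma~\ref{lem:tolift}, it remains to derive (c) from \eqref{eq:L} when $\lambda\beta<1/2$. Put $\rho=\beta/(1-\lambda\beta)$, so that $\lambda\rho<1$. Define
\[
  T(Y):=\sup_{X'\in H}\hat J(X')-\frac{\|X'-Y\|^2}{2\lambda},\qquad
  \Lambda(\varphi):=\sup_{Y\in H}\E\varphi(Y)-T(Y).
\]
The function $T$ is finite because $\hat J$ is Lipschitz, and $\Lambda$ is convex. Let $\mcC$ be the convex set of $\alpha$-Lipschitz, $\rho$-smooth $\varphi$ with $\Lambda(\varphi)<\infty$. Fix $\mu$, a variable $X$ with law $\mu$, and $\Phi_\mu$ from Lemma~\ref{lem:fromlift}.

For the upper bound, let $Y=X-\lambda\nabla\hat J(X)$. The function maximized in $T(Y)$ is concave, since $\lambda\beta<1$, and $X$ is a critical point. Thus $T(Y)=J(\mu)-\|X-Y\|^2/(2\lambda)$. For every $\varphi\in\mcC$,
\[
  \int Q_\lambda\varphi\,d\mu\le\E\varphi(Y)+\frac{\|X-Y\|^2}{2\lambda}\le\Lambda(\varphi)+J(\mu).
\]

For the lower bound, let $\varphi=P_\lambda\Phi_\mu$. It is $\alpha$-Lipschitz and $\beta$-semiconvex, being a supremum of translates of $\Phi_\mu$ plus constants. By Lemma~\ref{lem:hopf}(iii), $-\varphi$ is $\rho$-semiconvex. Hence $\varphi$ is $\rho$-smooth. Let $c=J(\mu)-\int\Phi_\mu d\mu$, so that $\hat J(X')\ge\E\Phi_\mu(X')+c$ for all $X'$. The maximizer $x'(y)$ in $P_\lambda\Phi_\mu(y)$ solves $x'=y+\lambda\nabla\Phi_\mu(x')$, so it is a Lipschitz function of $y$. Taking $X'=x'(Y)$ gives $T(Y)\ge\E\varphi(Y)+c$ for every $Y\in H$. Therefore $\Lambda(\varphi)\le-c$, and $\varphi\in\mcC$. Finally, $Q_\lambda\varphi\ge\Phi_\mu$ by Lemma~\ref{lem:hopf}(i), and so $\int Q_\lambda\varphi\,d\mu-\Lambda(\varphi)\ge J(\mu)$.
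\end{proof}

\section{Proofs for Section~\ref{sec:enforce}}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
As a supremum of affine functions, $J$ is convex. Its lift is the supremum of the functions $G_\varphi(X)=\E u_\varphi(X)-\Lambda(\varphi)$. Each of them is $a$-Lipschitz for $\|\cdot\|_1$ and $b$-semiconvex on $H$. So $\hat J$ is finite everywhere and has both properties. By \eqref{eq:mid} and convexity of $\Lambda$,
\[
  G_\varphi(X+V)+G_\psi(X-V)\le2G_{(\varphi+\psi)/2}(X)+b\|V\|^2\le2\hat J(X)+b\|V\|^2 .
\]
The supremum over $\varphi$ and $\psi$ gives $\Delta_V\hat J(X)\le b\|V\|^2$. Now apply Lemmas~\ref{lem:second} and~\ref{lem:fromlift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We check the hypotheses of Proposition~\ref{prop:mid} for
\[
  u_\varphi(x)=\E\big[\varphi(x+\sigma\xi)-\tfrac\lambda2|\nabla\varphi(x+\sigma\xi)|^2\big].
\]
The gradient exists almost everywhere by Rademacher's theorem.

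\emph{One discriminator.} Let $h$ be measurable with $|h|\le M$. Differentiating the Gaussian density shows that, in any unit direction, the first two derivatives of $x\mapsto\E h(x+\sigma\xi)$ are bounded by
\[
  M\,\E|\xi_1|/\sigma\le M/\sigma\qquad\text{and}\qquad M\,\E|\xi_1^2-1|/\sigma^2\le2M/\sigma^2 .
\]
Apply this to a directional derivative of $\varphi$, with $M=\alpha$, and to $\frac\lambda2(|\nabla\varphi|^2-\alpha^2/2)$, with $M=\lambda\alpha^2/4$. We find that $u_\varphi$ is $\alpha(1+\kappa/4)$-Lipschitz, and that
\begin{equation}\label{eq:one}
  |\Delta_vu_\varphi(x)|\le\frac{\kappa+\kappa^2/2}\lambda|v|^2 .
\end{equation}

\emph{Two discriminators.} Write two elements of $\mcC$ as $\varphi\pm g$. Both $\varphi$ and $g$ are $\alpha$-Lipschitz. Let $p_t$ be the density of $N(x+tv,\sigma^2I)$, and put $\bar p=(p_1+p_{-1})/2$ and $N^2=\int|\nabla g|^2\bar p$. Expanding the squares gives
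\begin{equation}\label{eq:two}
  u_{\varphi+g}(x+v)+u_{\varphi-g}(x-v)-2u_\varphi(x)=\Delta_vu_\varphi(x)+I_1+I_2-\lambda N^2,
\end{equation}
where
\[
  I_1=\int g\,(p_1-p_{-1}),\qquad I_2=-\lambda\int\langle\nabla\varphi,\nabla g\rangle(p_1-p_{-1}).
\]
We show that the term $-\lambda N^2$, which comes from the penalty, absorbs $I_1$ and $I_2$ up to $O(|v|^2)$.

Put $s=|v|/\sigma$ and $w(y)=\langle v,y-x\rangle/\sigma^2$. Then
\[
  p_t=p_0e^{tw-t^2s^2/2},\qquad\bar p=p_0e^{-s^2/2}\cosh w,\qquad p_1-p_{-1}=2\bar p\tanh w .
\]
Since $\int p_0\cosh w=e^{s^2/2}$, Jensen's inequality gives
\[
  \int\bar p\tanh^2w=1-e^{-s^2/2}\int\frac{p_0}{\cosh w}\le1-e^{-s^2}\le s^2 .
\]
By Cauchy--Schwarz, $I_2\le2\lambda\alpha sN=2\kappa|v|N$.

Suppose first that $s\le1$. For $|t|\le1$ we have $(p_t+p_{-t})/2\le p_0\cosh w\le\sqrt e\,\bar p$. Hence
\[
  I_1=\int_{-1}^1\!\int\langle\nabla g,v\rangle\frac{p_t+p_{-t}}2\,dy\,dt\le2\sqrt e\,|v|N .
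\]
Maximizing over $N$ yields
\begin{equation}\label{eq:absorb}
  I_1+I_2-\lambda N^2\le\frac{(\sqrt e+\kappa)^2}\lambda|v|^2 .
\end{equation}
If $s>1$, then $I_1\le2\alpha|v|\le2\kappa|v|^2/\lambda$ and $I_2-\lambda N^2\le\kappa^2|v|^2/\lambda$, so \eqref{eq:absorb} holds again.

Finally, $(\sqrt e+\kappa)^2+\kappa+\kappa^2/2\le3(1+\kappa)^2$. By \eqref{eq:one}--\eqref{eq:absorb}, Proposition~\ref{prop:mid} applies with $a=\alpha(1+\kappa/4)$ and $b=3(1+\kappa)^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
Let $d=1$ and $\Lambda=0$. If $\lambda=0$, the class $\{x\mapsto wx:|w|\le1\}$, as in the Dirac-GAN of \cite{mescheder}, gives $J(\delta_\theta)=|\theta|$ for every $\sigma$. If $\sigma=0<\lambda$, take the functions $x+w(1-\cos x)$ with $|w|\le1$. They are $2$-Lipschitz and $1$-smooth, and
\[
  J(\delta_\theta)=\max_{|w|\le1}\ \theta+w(1-\cos\theta)-\frac\lambda2(1+w\sin\theta)^2=\theta-\frac\lambda2+\lambda|\theta|+O(\theta^2).\qedhere
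\]
\end{proof}

\section{Proofs for Section~\ref{sec:price}}

\begin{proof}[Proof of Theorem~\ref{thm:price}\textup{(a)}]
We apply the Lasry--Lions construction to the discriminators. Put $\lambda=2\eps/\alpha^2$. Let $\mcC$ be the convex set of $\alpha$-Lipschitz, $\frac1{2\lambda}$-semiconvex functions with $J^\star(\varphi)<\infty$, and put
\[
  J_\lambda(\mu):=\sup_{\varphi\in\mcC}\int Q_\lambda\varphi\,d\mu-J^\star(\varphi).
\]
Since $Q_\lambda\varphi\le\varphi$, we have $J_\lambda\le J$. Given $\mu$, let $\varphi=P_{2\lambda}\Phi_\mu$. By Lemma~\ref{lem:hopf}(i) and (ii), it is $\alpha$-Lipschitz and $\frac1{2\lambda}$-semiconvex, with $\varphi\le\Phi_\mu+2\eps$ and $Q_\lambda\varphi\ge\Phi_\mu$. Hence $J^\star(\varphi)\le J^\star(\Phi_\mu)+2\eps$, so $\varphi\in\mcC$ and $J_\lambda(\mu)\ge J(\mu)-2\eps$. Thus $J_\lambda+\eps$ is within $\eps$ of $J$. By Lemma~\ref{lem:hopf} with $\rho=\frac1{2\lambda}$ and Proposition~\ref{prop:mid}, it is $(\alpha,1/\lambda)$-smooth.

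For optimality we use a sawtooth, the classical extremal function in such approximation problems \cite{korn}. Let $h=4\eps/\alpha$, let $S(t)=\alpha\operatorname{dist}(t,2h\mathbb Z)$, and let $J(\mu)=\int S(x_1)\,d\mu$. Suppose that $\tilde J$ is $(a,\beta)$-smooth for some $a$, and is within $\eps$ of $J$. Then $g(t)=\tilde J(\delta_{te_1})$ is $\beta$-smooth and within $\eps$ of $S$. So $(-1)^k\Delta_hg(kh)\ge2\alpha h-4\eps=4\eps$ for every integer $k$. The function $\tau_n(t)=\sum_{k=1}^n(-1)^k(h-|t-kh|)_+$ has $\int|\tau_n|=(n+1)h^2/2$. Therefore
\[
  4\eps n\le\sum_{k=1}^n(-1)^k\Delta_hg(kh)=\int g''\tau_n\le\beta(n+1)\frac{h^2}2 .
\]
Letting $n\to\infty$ gives $\beta\ge8\eps/h^2=\alpha^2/(2\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}\textup{(b)}]
We construct a measure with small support that $\tilde J$ barely distinguishes from $\mu_0$. Comparisons of this kind appear in \cite{arora,ew}. The construction is a greedy form of Maurey's sampling argument.

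Let $m=\lfloor\sqrt d/(54\eps)\rfloor$. Divide the cube into $n=m^d$ congruent cubes, each of diameter $h=\sqrt d/m\ge54\eps$. Start with $\nu_0=\mu_0$. Obtain $\nu_k$ from $\nu_{k-1}$ by moving the uniform mass on the $k$th cube to a point of that closed cube at which $\Phi_{\nu_{k-1}}$ is smallest. Then
\[
  \int\Phi_{\nu_{k-1}}\,d(\nu_k-\nu_{k-1})\le0,\qquad W_q(\nu_k,\nu_{k-1})\le h\,n^{-1/q}.
\]
Summing \Dq{q} over $k$ gives
\begin{equation}\label{eq:greedy}
  \tilde J(\nu_n)-\tilde J(\mu_0)\le\tfrac12\beta_2h^2n^{1-2/q}.
\end{equation}
The measure $\nu_n$ is supported on at most $n$ points. The unit ball has volume $v_d\le(2\pi e/d)^{d/2}$. So the balls of radius $h/9$ around these points have total volume at most $(\sqrt{2\pi e}/9)^d\le1/2$, and $W_1(\nu_n,\mu_0)\ge h/18$. The left side of \eqref{eq:greedy} is therefore at least $h/18-2\eps\ge h/54$. Thus $\beta_2\ge n^{2/q-1}/(27h)$, as claimed.
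\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}\textup{(c)}]
Let $\Omega=[-1,2]^d$, $r=\eps/4$, and $\eta=3^{-d}\eps$. Let $k$ be the uniform density on the ball of radius $r$ around $0$. Define
\[
  \tilde J(\mu):=\max_\varphi\int k*\varphi\,d(\mu-\mu_0)-\frac\eta2\int_\Omega|\nabla\varphi|^2,
\]
where $\varphi$ ranges over the $1$-Lipschitz functions on $\Omega$ that vanish at $0$. A maximizer $\varphi_\mu$ exists by Arzel\`a--Ascoli and lower semicontinuity of the Dirichlet energy, and $\Phi_\mu=k*\varphi_\mu$ is an optimal discriminator. By Kantorovich--Rubinstein duality, $|\tilde J-W_1(\cdot,\mu_0)|\le2r+3^d\eta/2=\eps$.

Let $g=\varphi_\mu-\varphi_\nu$, $N=\|\nabla g\|_{L^2(\Omega)}$, and $M=\sup_{[0,1]^d}|\nabla(k*g)|$. Then $M\le\|k\|_{L^2}N$. Adding the first-order optimality conditions for $\varphi_\mu$ and $\varphi_\nu$ gives
\[
  \eta N^2\le\int k*g\,d(\mu-\nu)\le M\,W_1(\mu,\nu).
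\]
Hence $M\le\eta^{-1}\|k\|_{L^2}^2W_1(\mu,\nu)$. This is (D3) with $\beta_2=12^dv_d^{-1}\eps^{-(d+1)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:train}}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Taking $\psi=\varphi$ in \eqref{eq:mid} and using Lemma~\ref{lem:second} shows that each $u_\varphi$ is $b$-smooth. So $\mcJ(\cdot,\varphi)$ is $L$-smooth by Lemma~\ref{lem:fixed}, and $F$ is $L$-smooth by Proposition~\ref{prop:mid}. Put
\[
  m_k=\nabla_\theta\mcJ(\theta_k,\varphi_k),\qquad e_k=\nabla F(\theta_k)-m_k .
\]
The function $F-\mcJ(\cdot,\varphi_k)$ is nonnegative and $2L$-smooth. Evaluating it at $\theta_k-e_k/(2L)$ gives $|e_k|^2\le4Lr_k$.

(a) Let $\E_k$ be the expectation given the past and $\varphi_k$. Smoothness of $F$ gives
\[
  \E_kF(\theta_{k+1})\le F(\theta_k)-\gamma\langle\nabla F(\theta_k),m_k\rangle+\tfrac12L\gamma^2(|m_k|^2+s^2).
\]
Since $2\langle\nabla F(\theta_k),m_k\rangle=|\nabla F(\theta_k)|^2+|m_k|^2-|e_k|^2$, we obtain
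\begin{equation}\label{eq:descent}
  |\nabla F(\theta_k)|^2\le\frac2\gamma\big(F(\theta_k)-\E_kF(\theta_{k+1})\big)+4Lr_k-(1-L\gamma)|m_k|^2+\gamma Ls^2 .
\end{equation}
Take expectations and sum over $k$.

(b) Put $\tau=5L\gamma\le1$ and $h(w)=\mcJ(\theta_{k+1},\varphi_w)$, and let $r_k'=F(\theta_{k+1})-h(w_k)$. The $2L$-smoothness above and Young's inequality give
\[
  r_k'\le r_k+2\gamma\sqrt{Lr_k}\,|m_k|+L\gamma^2|m_k|^2\le\Big(1+\frac\tau2\Big)r_k+\Big(1+\frac2\tau\Big)L\gamma^2|m_k|^2 .
\]
Next we use the standard estimate for a projected step \cite{nesterov}. The point $w_{k+1}$ maximizes $h(w_k)+\langle\nabla h(w_k),w-w_k\rangle-\frac\ell2|w-w_k|^2$ over $\mathcal W$. By smoothness and concavity, $h(w_{k+1})\ge h(w)-\frac\ell2|w-w_k|^2$ for all $w\in\mathcal W$. Take $w=(1-\tau)w_k+\tau w^*$, where $w^*$ maximizes $h$. This gives
\[
  r_{k+1}\le(1-\tau)r_k'+\frac{\ell R^2\tau^2}2\le\Big(1-\frac\tau2\Big)r_k+\frac{2L\gamma^2}\tau|m_k|^2+\frac{\ell R^2\tau^2}2 .
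\]
Summing over $k<K$ and substituting for $\tau$, we find
\[
  4L\sum_{k<K}r_k\le\frac{8r_0}{5\gamma}+\frac{16}{25}\sum_{k<K}|m_k|^2+20\gamma L^2\ell R^2K .
\]
Insert this into the sum of \eqref{eq:descent} with $s=0$. Since $1-L\gamma\ge\frac45>\frac{16}{25}$, the terms in $|m_k|^2$ can be dropped, and the claim follows.
\end{proof}

\end{document}
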